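# Sharp multiplication and memory access counts for limited memory BFGS steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse limited memory BFGS matrix built from $m$ pairs of vectors in $\mathbb R^n$ is customarily applied with about $4mn$ multiplications, and each of the $2mn$ stored numbers is read twice. We determine how far both counts can be lowered in exact arithmetic. With precomputed data, $mn+O(\sqrt m\,n)$ multiplications suffice, and for almost all data $m(n-2m)$ are necessary. For $n\ge m^2$, with all updates included, the average cost of a step can be brought to $mn+O(m^{0.91}n)$ multiplications, or to $2mn+O(\sqrt m\,n)$ memory transfers. We then fix $m\ge2$, let $n\to\infty$, and consider smooth procedures that keep $o(n)$ intermediate numbers and do not read back their output. Under arbitrary smooth preprocessing, the least number of reads is $(2m+o(1))n$ for the model curvature, $(2m+1+o(1))n$ for the quasi-Newton step, and $(4m+o(1))n$ for an exact trust-region step on the boundary. The last bound holds for a fixed radius and for the adaptive radius of Ahookhosh, Amini, Kimiaei and Peyghami.

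**Keywords:** Limited memory technique, compact quasi-Newton representation, trust-region subproblem, arithmetic complexity, lower bounds.

**MSC(2020):** Primary: 90C53; Secondary: 65Y20, 68Q17.

## 1. Introduction

A limited memory BFGS method for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

stores $m$ steps $S=[s_1,\dots,s_m]$ and the corresponding gradient differences $Y=[y_1,\dots,y_m]$, where $s_i^Ty_i>0$ and $2m<n$. Applying the $m$ BFGS updates to $\sigma I$, $\sigma>0$, gives a positive definite matrix $B$ with inverse $H$. For a gradient $v$, a trust-region method solves the subproblem

$$\text{minimize}\ \ v^Td+\tfrac12d^TBd\qquad\text{subject to}\ \ \|d\|\le\Delta. \tag{1.2}$$

The algorithm LMATR of Ahookhosh, Amini, Kimiaei and Peyghami [2] rests on three operations. Its Scheme 1 computes $Hv$, its Scheme 2 computes $v^TBv$, and it solves (1.2) with an adaptive radius. For the direction $q=-Hv$ used there, this radius is a multiple of $\|Hv\|$. This paper asks how cheap the three operations can be made.

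**Motivation & history.** The two-loop recursion of Nocedal [9] computes $Hv$ with about $4mn$ multiplications. The compact representation of Byrd, Nocedal and Schnabel [4] has the same leading term. The count given in [2] for Scheme 1, which follows [4, 7], is $4mn+2m^2+4m+n$. A later comparison of such counts can be found in [5]. Burdakov, Gong, Zikrin and Yuan [3] compute trust-region steps at about the same cost, which suggests that the constraint in (1.2) is essentially free.

The usual implementations use every stored vector twice, once in an inner product and once in a linear combination. Two general devices are known to help. Winograd's inner product identity [14] halves the multiplications of a product with a precomputed matrix. Applied to Scheme 1, it gives about $2mn$ multiplications, but saves no memory access. Also, the two uses of a vector can share one read if the whole vector fits into fast memory [13], which fails for large $n$. We know of no better counts for the present problem, and of no matching lower bounds.

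**Content.** We first show that the two uses can share one read with only a constant amount of fast memory. The idea is to store sums of neighbouring columns of a suitable factor of $H-\sigma^{-1}I$. The two uses can then share their multiplications as well. This gives $mn+O(\sqrt m\,n)$ multiplications, which is asymptotically a quarter of the count in [2] and half of what Winograd's identity gives. The leading term is optimal when $n/m\to\infty$. The number of additions is not reduced.

Our main lower bound shows that the saving in memory access does not extend to (1.2). A smooth procedure with a small workspace needs about $4mn$ reads to solve (1.2) exactly on the boundary, however the data are preprocessed. This is twice the number of parameters of $B$, so it does not follow from counting parameters. The same argument shows that $Hv$ needs exactly one more pass than $v^TBv$.

Several ingredients have earlier sources. Sharing a product between a matrix entry and its transpose is the idea behind fast symmetric matrix-vector multiplication [11]. Identity (2.4) combines it with Winograd's identity and with aggregation in the manner of Pan [10]. Theorem 3.1 is the parameter count of Motzkin [8] and Winograd [15]. Mixed derivatives were used to bound information transfer by Abelson [1], and counting transfers between two levels of memory goes back to Hong and Kung [6].

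Section 2 constructs the new schemes, and Section 3 proves the lower bounds. Section 4 compares the counts, and Section 5 states what remains open.

## 2. The new schemes: motivation and structure

Put $A=[S,Y]$ and $\gamma=1/\sigma$. Let $D$ be the diagonal part of $S^TY$, let $R$ be its upper triangular part including the diagonal, and put $F=SR^{-T}$. By the compact representation [4], the $m$ inverse BFGS updates take a symmetric matrix $H_0$ to

$$\mathcal U(H_0)=(I-FY^T)H_0(I-YF^T)+FDF^T. \tag{2.1}$$

With $\hat Y=Y-\frac12FY^TY$, the matrix $H=\mathcal U(\gamma I)$ equals $\gamma I+FDF^T-\gamma F\hat Y^T-\gamma\hat YF^T$. Let $X\in\mathbb R^{n\times2m}$ list the columns of $F$ and $\hat Y$ alternately. Then

$$H=\gamma I+XKX^T,\qquad K=\operatorname{diag}\left(\begin{bmatrix}D_{ii}&-\gamma\\-\gamma&0\end{bmatrix}\right)_{i=1}^m. \tag{2.2}$$

The matrix $X$ does not depend on $\gamma$, and it is $A$ times an invertible matrix determined by $A^TA$. In particular, if $A$ has rank $2m$, then $H-\gamma I$ has the same range as $A$.

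Choose an even block size $b$. After padding with zeros, split $X$ into $J=\lceil2m/b\rceil$ blocks $X_1,\dots,X_J$ of $b$ columns. Let $K_1,\dots,K_J$ be the corresponding diagonal blocks of $K$. Instead of the $X_j$, we store

$$P_j=X_{j-1}+X_j,\qquad j=1,\dots,J+1,\qquad X_0=X_{J+1}=0. \tag{2.3}$$

> **Scheme A: Calculation of $Hv$ with one read of each stored entry**
>
> **Step 1.** Set $z=\gamma v$, $u_0=0$ and $a_1=0$.
>
> **Step 2.** For $j=1,\dots,J+1$, make one pass over $P_j$ to compute $t_j=P_j^Tv$ and to add $P_ja_j$ to $z$. If $j\le J$, set $u_j=t_j-u_{j-1}$ and $a_{j+1}=K_ju_j-a_j$.
>
> **Step 3.** Return $z$.

**Lemma 2.1.** *Scheme A returns $Hv$. The vector $a_j$ is available before $P_j$ is read.*

*Proof.* The second claim is visible in Step 2. By (2.3) and induction, $u_j=X_j^Tv$. Hence

$$\sum_{j=1}^{J+1}P_ja_j=\sum_{j=1}^JX_j(a_j+a_{j+1})=\sum_{j=1}^JX_jK_jX_j^Tv,$$

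and (2.2) gives the first claim. $\square$

Completing the square in each $2\times2$ block of (2.2) makes $K$ diagonal. The new factor depends smoothly on the data and on $\gamma$. Scheme A can then be run with $b=1$. It reads $(2m+1)n+O(m)$ stored numbers and, apart from $v$ and $z$, keeps only $O(1)$ numbers.

We next economize on multiplications. Pad with zero rows and divide the rows into groups of $2b$. In one group and one pass, write the entries of $P_j$ and $v$ as

$$\begin{bmatrix}M\\M'\end{bmatrix},\qquad\begin{bmatrix}p\\q\end{bmatrix},\qquad M,M'\in\mathbb R^{b\times b},\quad p,q\in\mathbb R^b.$$

With $a=a_j$, form the $b^2$ products

$$\pi_{il}=(p_i+a_l+M'_{li})(q_l+a_i+M_{il}).$$

Expanding them, and writing $\bar x$ for the sum of the entries of a vector $x$, we find

$$\begin{aligned}
\sum_l\pi_{il}={}&(Ma+M'^Tq)_i+p_i\sum_lM_{il}+a_i\sum_lM'_{li}+\sum_lM_{il}M'_{li}\\
&+p_i\bar q+b\,p_ia_i+a^Tq+a_i\bar a,\\
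\sum_i\pi_{il}={}&(M^Tp+M'a)_l+a_l\sum_iM_{il}+q_l\sum_iM'_{li}+\sum_iM_{il}M'_{li}\\
&+q_l\bar p+b\,a_lq_l+a^Tp+a_l\bar a.
\end{aligned} \tag{2.4}$$

The sums that involve only $M$ and $M'$ are precomputed. Thus the two vectors

$$\rho=Ma+M'^Tq,\qquad\chi=M^Tp+M'a$$

together cost $b^2+O(b)$ multiplications. Each contains one term that is not wanted in a given place. These terms can be removed collectively, because $a$ is the same in all groups of a pass, while $p$ and $q$ are the same in all passes over a group.

> **Scheme B: Calculation of $Hv$ with shared multiplications**
>
> **Step 1.** In pass $j$, compute $\rho$ and $\chi$ for every group by (2.4), and set
> $$t_j=\sum_{\rm groups}(\rho+\chi)-\Big(\sum_{\rm groups}(M+M')\Big)a_j.$$
> Update $u_j$ and $a_{j+1}$ as in Scheme A.
>
> **Step 2.** After the last pass, return for each group the two vectors
> $$\gamma p+\sum_{\rm passes}\rho-\Big(\sum_{\rm passes}M'\Big)^Tq,\qquad\gamma q+\sum_{\rm passes}\chi-\Big(\sum_{\rm passes}M\Big)^Tp.$$

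The three matrix sums in parentheses are also precomputed.

**Theorem 2.2.** *For $b=2\lceil\sqrt m\rceil$, Scheme B computes $Hv$ with $mn+O(\sqrt m\,n)$ multiplications. Its precomputed sums do not depend on $\gamma$, and can be obtained from the $P_j$ with $O(mn)$ multiplications.*

*Proof.* We have $\rho+\chi=M^Tp+M'^Tq+(M+M')a$, so Step 1 gives $t_j=P_j^Tv$. Step 2 returns $\gamma p+\sum_jMa_j$ and $\gamma q+\sum_jM'a_j$. By Lemma 2.1, the result is $Hv$.

There are at most $2m/b+2$ passes and $n/(2b)+1$ groups. Since $n>2m$, the evaluations of (2.4) cost at most

$$\Big(\frac{2m}b+2\Big)\Big(\frac n{2b}+1\Big)\big(b^2+O(b)\big)=mn+O\Big(bn+\frac{mn}b\Big).$$

The remaining work is $O(b^2)$ for each pass, $O(b^2)$ for each group, and the product $\gamma v$. It totals $O(bn)$. The only products needed for the precomputed sums are the numbers $M_{il}M'_{li}$, of which there are $O(mn)$. $\square$

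In an optimization method the matrix changes at every step, so the preprocessing has to be paid for. Suppose that the memory is full. At each step, a new pair replaces the oldest one, a scalar $\gamma$ and a vector $v$ are supplied, and $Hv$ must be returned before the next step begins.

**Theorem 2.3.** *Let $n\ge m^2$. The steps can be carried out exactly, with $O(mn)$ storage and with all preprocessing included, at either of the following average costs per step:*

1. *$mn+O(m^{0.91}n)$ multiplications and divisions;*
2. *$2mn+O(\sqrt m\,n)$ transfers of numbers to or from a fast memory of size $O(m^2)$, where the transfers of $v$ and of the result are counted too.*

*Proof.* We may assume that $m$ is large. Divide the steps into phases of length $\ell<m$, and number the pairs present at the start of a phase $1,\dots,m$. After $i<\ell$ replacements, the memory consists of the old pairs $i+1,\dots,\ell$, the core pairs $\ell+1,\dots,m$, and $i$ new pairs. With one map (2.1) for each of these sets,

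$$H=\mathcal U_{\rm new}\big(\mathcal U_{\rm core}(\mathcal U_{\rm old}(\gamma I))\big).$$

Let $A_o$ contain the $2\ell$ vectors of the pairs $1,\dots,\ell$. Then $\mathcal U_{\rm old}(\gamma I)=\gamma I+A_oK_oA_o^T$. Given $A_o^TA_o$, the matrix $K_o$ can be applied in $O(\ell^2)$ operations by triangular solves. By (2.1),

$$\mathcal U_{\rm core}(\mathcal U_{\rm old}(\gamma I))=\mathcal U_{\rm core}(\gamma I)+\hat AK_o\hat A^T,\qquad\hat A=(I-F_{\rm core}Y_{\rm core}^T)A_o.$$

Neither $\hat A$ nor the blocks $P_j$ of the core change during the phase. The two-loop recursion [9] applies $\mathcal U_{\rm new}(G)$ to a vector using one product with $G$ and $O(\ell n)$ further operations. Hence a step costs one product with $\mathcal U_{\rm core}(\gamma I)$, plus $O(\ell n)$ operations and transfers.

At the start of a phase we form $A^TA$. The matrix $[\hat A,P_1,P_2,\dots]$ equals $AC_0$, where $C_0$ is a $2m\times O(m)$ matrix computable from $A^TA$ in $O(m^3)=O(mn)$ operations.

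For the first bound, compute $A^TA$ and $AC_0$ through $O(n/m)$ square products by Strassen's algorithm [12], which takes $O(m^{\log_27})$ operations for each. The preprocessing then costs $O(m^{1.81}n)$ per phase. Use Scheme B for the core and take $\ell=\lceil m^{0.91}\rceil$.

For the second bound, compute $A^TA$ and $AC_0$ in two sweeps through the rows of $A$, with $O(mn)$ transfers. Use Scheme A for the core, with $b=2\lceil\sqrt m\rceil$, and take $\ell=b$. One pass reads $P_j$ and $v$, and reads and writes $z$. All passes together therefore transfer at most $(2m/b+2)(b+3)n=2mn+O(\sqrt m\,n)$ numbers. $\square$

## 3. Complexity analysis

Throughout this section,

$$r=2m,\qquad N=r(n-r).$$

We begin with multiplications. A *program* is a finite sequence of additions, subtractions, multiplications and divisions. Its operands are entries of $v$, earlier results, and real constants. Both the constants and the instructions may depend on $S$, $Y$ and $\sigma$ in any way.

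**Theorem 3.1.** *For almost every $(S,Y)$ with $s_i^Ty_i>0$, and for every $\sigma>0$, a program that computes $Hv$ for all $v$ in a nonempty open set contains at least $m(n-2m)$ multiplications and divisions.*

*Proof.* Fix a sequence of instructions with $T<N/2$ multiplications and divisions, leaving its constants unspecified. Differentiate the program with respect to $v$ at a point of the open set. Constants have zero differential, and

$$d(x\pm y)=dx\pm dy,\qquad d(xy)=y\,dx+x\,dy,\qquad d(x/y)=dx/y-x\,dy/y^2.$$

Thus the Jacobian $H$ is a fixed rational function of the $2T$ operand values of the multiplications and divisions.

Allow $\gamma$ as one more parameter. The $r$-dimensional subspaces that can occur as the range of $H-\gamma I$ then lie in a semialgebraic set of dimension at most $2T+1$. As $N$ is even, this is less than $N$, the dimension of the Grassmannian. When $A$ has rank $r$, the range in question is that of $A$. The map from $A$ to its range is a submersion, so the data served by this sequence of instructions form a null set. There are only countably many sequences. $\square$

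We now count memory accesses, under the following assumptions.

**(H1)** The data $(S,Y)$ range over a nonempty open set $\Omega$ on which $A$ has rank $r$ and $s_i^Ty_i>0$. The scalar $\sigma>0$ is a smooth function of $A^TA$, for example a constant or $y_m^Ty_m/s_m^Ty_m$. The vector $v$ ranges over a nonempty open set $\mathcal V\subset\mathbb R^n\setminus\{0\}$.

**(H2)** The radius in (1.2) is either a constant $\Delta>0$ with $\Delta<\|Hv\|$ on $\Omega\times\mathcal V$, or $\Delta=\theta\|Hv\|$ with a constant $\theta\in(0,1)$.

The second case of (H2) is the radius of LMATR whenever its constraint cuts off the quasi-Newton step.

**Definition 3.2.** A *procedure with $T$ reads and workspace $w$* consists of smooth functions $\alpha_1,\dots,\alpha_T:\Omega\to\mathbb R$ and smooth maps $\varphi_t,\psi_t$, defined on open sets. It computes

$$z_0=0,\qquad z_t=\varphi_t(z_{t-1},\alpha_t,v)\in\mathbb R^w,\qquad\text{result}=\sum_{t=1}^T\psi_t(z_{t-1},\alpha_t,v). \tag{3.1}$$

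The $\alpha_t$ are the stored numbers in the order in which they are read, and a number read twice is listed twice. Preprocessing, arithmetic, access to $v$ and additions to the result are all free. The restriction is that the result is not read back, and that all other intermediate information passes through $w$ numbers. Since $\Omega$ and $\mathcal V$ may be arbitrarily small, an algorithm with branches is covered as soon as it follows one smooth branch on some open set.

We restrict a given procedure to rotations of one data point. Fix a point of $\Omega$ and write

$$B=\sigma I+W\operatorname{diag}(\beta_i-\sigma)W^T,$$

where $W\in\mathbb R^{n\times r}$ has orthonormal columns, $\beta_i>0$ and $\beta_i\ne\sigma$. Let

$$\mathcal N=\{Z\in\mathbb R^{n\times r}:W^TZ=0\},\qquad W(Z)=(W+Z)(I+Z^TZ)^{-1/2}.$$

The space $\mathcal N$ has dimension $N$. For small $Z\in\mathcal N$, replace $A=WW^TA$ by $W(Z)W^TA$. This leaves $A^TA$ and $\sigma$ unchanged, so its only effect on $B$ is to replace $W$ by $W(Z)$. From now on the $\alpha_t$ are functions of $Z$, and their derivatives are taken at $Z=0$.

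Both $Hv$ and the solution of (1.2) will be seen to have the form

$$\Phi(Z,v)=\eta(u,\nu)\,v+W(Z)\,\kappa(u,\nu),\qquad u=W(Z)^Tv,\quad\nu=\|v\|^2, \tag{3.2}$$

with smooth $\eta$ and $\kappa$. For such a map, put

$$C(v)=\frac{\partial\kappa}{\partial u}(W^Tv,\|v\|^2)\in\mathbb R^{r\times r}.$$

For a time $t\in\{0,\dots,T\}$, define the spaces of *early* and *late* perturbations by

$$\mathcal E_t=\{Z\in\mathcal N:d\alpha_i(Z)=0\text{ for }i>t\},\qquad\mathcal L_t=\{Z\in\mathcal N:d\alpha_i(Z)=0\text{ for }i\le t\}.$$

Their codimensions in $\mathcal N$ are at most $T-t$ and $t$. Finally, let

$$E=\sqrt{r^3n(w+r)}.$$

To first order, an early perturbation is no longer visible when a late one first appears. The next lemma shows that a small workspace then limits their interaction.

**Lemma 3.3.** *Suppose that (H1) holds, and that a procedure with $T\le2rn$ reads and workspace $w\le n$ computes a map of the form (3.2). Let $p$ be an integer with $5E<p\le\dim\mathcal E_t$. Then there is a nonzero $y\in\mathbb R^r$ with the following property. Every subspace of $\mathcal L_t$ of dimension at least $p$ contains a nonzero $Z$ such that*

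$$y^TC(v)Z^Tv=0\qquad\text{for all }v\in\mathcal V. \tag{3.3}$$

*Proof.* Call $x\in\mathbb R^r$ *thin* if the space $\{Z'x:Z'\in\mathcal E_t\}$ has dimension less than $p/r$. A matrix is determined by its action on a basis, so a basis of thin vectors would give $\dim\mathcal E_t<p$. Hence there is a nonzero $y$ orthogonal to all thin vectors.

Suppose that a subspace $\mathcal L\subseteq\mathcal L_t$ of dimension at least $p$ contains no nonzero $Z$ satisfying (3.3). Put

$$k=\Big\lceil\sqrt{2rn/(w+r)}\,\Big\rceil,$$

so that $r(k-1)<p$. For $i=1,\dots,k$ in turn, choose a nonzero $Z_i\in\mathcal L$ with

$$Z_i^Tv_j=0\qquad(j<i). \tag{3.4}$$

This is possible because (3.4) imposes fewer than $p$ linear conditions. Then choose $v_i\in\mathcal V$ such that $x_i=C(v_i)Z_i^Tv_i$ satisfies $y^Tx_i\ne0$. No $x_i$ is thin.

Let $\mathcal E'$ consist of those $Z'\in\mathcal E_t$ such that, for every $j\le k$, we have $Z'^Tv_j=0$ and the derivative of the state $z_t$ in the direction $Z'$ vanishes at the input $v_j$. The codimension of $\mathcal E'$ in $\mathcal E_t$ is at most $k(w+r)$.

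We compute a mixed second derivative of $\Phi$ in two ways. First, let $\Gamma(\alpha,v)$ be the result in (3.1), with $\alpha_1,\dots,\alpha_T$ regarded as independent variables. It splits as

$$\Gamma(\alpha,v)=\Gamma_1(\alpha_{\le t},v)+\Gamma_2\big(z_t(\alpha_{\le t},v),\alpha_{>t},v\big).$$

For $Z\in\mathcal L$ and $Z'\in\mathcal E'$, the chain rule gives

$$\partial_Z\partial_{Z'}\Phi(0,v_j)=\sum_{i=1}^Td^2\alpha_i(Z,Z')\,\frac{\partial\Gamma}{\partial\alpha_i}+\sum_{i\le t<l}d\alpha_i(Z')\,d\alpha_l(Z)\,\frac{\partial^2\Gamma}{\partial\alpha_i\partial\alpha_l}.$$

By the splitting, the second sum is a linear function of the derivative of $z_t$ in the direction $Z'$. It therefore vanishes. The coefficients $d^2\alpha_i(Z,Z')$ in the first sum do not depend on $j$. Hence all the tuples

$$\big(\partial_Z\partial_{Z'}\Phi(0,v_j)\big)_{j=1}^k,\qquad Z\in\mathcal L,\ Z'\in\mathcal E', \tag{3.5}$$

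lie in one linear space of dimension at most $T$.

Second, let $\Pi_j$ be the orthogonal projector onto the complement of the span of $v_j$ and the columns of $W$. Since $W(Z)^Tv=W^Tv+Z^Tv+O(\|Z\|^2)$, formula (3.2) gives

$$\Pi_j\Phi(Z,v_j)=\Pi_jZ\kappa(W^Tv_j,\|v_j\|^2)+\Pi_jZC(v_j)Z^Tv_j+O(\|Z\|^3).$$

For $Z'\in\mathcal E'$ we have $Z'^Tv_j=0$ and $\Pi_jZ'=Z'$. Consequently,

$$\Pi_j\,\partial_Z\partial_{Z'}\Phi(0,v_j)=Z'C(v_j)Z^Tv_j.$$

Take $Z=Z_i$ and apply $\Pi_j$ to the $j$th component of (3.5). By (3.4), the components with $j<i$ vanish, and the $i$th component is $Z'x_i$. As $Z'$ ranges over $\mathcal E'$, this component fills a space of dimension at least $p/r-k(w+r)$. The structure is block triangular, so these dimensions add:

$$T\ge k\big(p/r-k(w+r)\big).$$

Using $T\le2rn$ and $w+r\le2rn$, we obtain

$$p\le r\big(T/k+k(w+r)\big)\le3r\sqrt{2rn(w+r)}<5E,$$

which is a contradiction. $\square$

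For the quasi-Newton step, $C(v)$ is constant and (3.3) has many solutions. Scheme A exploits this. For the trust-region step, the multiplier couples all coordinates, and there are no solutions.

**Lemma 3.4.** *Suppose that (H1) and (H2) hold and $m\ge2$. The solution of (1.2) has the form (3.2), and no nonzero $y\in\mathbb R^r$ and nonzero $Z\in\mathcal N$ satisfy (3.3).*

*Proof.* By (H2), the solution is $d=-(B+\lambda I)^{-1}v$, where $\lambda>0$ is determined by $\|d\|=\Delta$. To treat both cases together, put $(\delta,\theta)=(\Delta,0)$ for a constant radius and $\delta=0$ for the adaptive radius. With $\beta_0=\sigma$, define

$$c_i(\lambda)=\frac1{(\beta_i+\lambda)^2}-\frac{\theta^2}{\beta_i^2},\qquad h_i(\lambda)=\frac1{\sigma+\lambda}-\frac1{\beta_i+\lambda}.$$

The equation for $\lambda$ is

$$\sum_{i=1}^rc_i(\lambda)u_i^2+c_0(\lambda)(\nu-\|u\|^2)=\delta^2. \tag{3.6}$$

The derivative of its left side with respect to $\lambda$ is $-2Q$, where $Q=v^T(B+\lambda I)^{-3}v>0$. Thus $\lambda$ is a smooth function of $(u,\nu)$, with

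$$\frac{\partial\lambda}{\partial u_i}=\frac{(c_i-c_0)u_i}Q,\qquad\frac{\partial\lambda}{\partial\nu}=\frac{c_0}{2Q}. \tag{3.7}$$

Formula (3.2) holds with $\eta=-1/(\sigma+\lambda)$ and $\kappa_i=h_i(\lambda)u_i$.

Suppose that (3.3) holds with $y\ne0$ and $Z\ne0$. We can choose $v_0\in\mathcal V$ such that $x=Z^Tv_0\ne0$ and $c_0(\lambda)\ne0$. Indeed, $c_0$ is positive if $\theta=0$. If $\theta>0$, its only positive zero is $\lambda_0=\sigma(1/\theta-1)$. Were $\lambda=\lambda_0$ on an open set, (3.6) would give $c_i(\lambda_0)=0$, and hence $\beta_i=\sigma$, for all $i$.

Consider $v=Wu+\xi(v_0-WW^Tv_0)$, with $(u,\xi)$ near $(W^Tv_0,1)$. Then $Z^Tv=\xi x$. The pair $(u,\nu)$ fills an open set, and by (3.7) so does $(u,\lambda)$. On this set, (3.3) becomes

$$\Big(\sum_{i=1}^ry_ih_ix_i\Big)Q+\Big(\sum_{i=1}^ry_ih_i'u_i\Big)\Big(\sum_{i=1}^r(c_i-c_0)x_iu_i\Big)=0. \tag{3.8}$$

Eliminating $\nu$ by (3.6) gives

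$$Q=\frac{\delta^2}{c_0(\sigma+\lambda)^3}+\sum_{i=1}^rq_i(\lambda)u_i^2,\qquad q_i=\frac1{(\beta_i+\lambda)^3}-\frac{c_i}{c_0(\sigma+\lambda)^3}.$$

The rational functions $h_i'$ and $c_i-c_0$ are not identically zero, since they have a pole at $-\sigma$. If $\theta>0$, then $q_i$ is not identically zero either, since $\lambda^3q_i\to1-\sigma^2/\beta_i^2\ne0$ as $\lambda\to\infty$. Fix a value of $\lambda$ in the range considered at which none of these functions vanishes.

Now (3.8) is a polynomial identity in $u$. Its second term is a product of two nonzero linear forms. Hence the coefficient of $Q$ is nonzero, and $Q$ is a homogeneous quadratic form of rank at most two. If $\delta>0$, however, $Q$ has a nonzero constant term. If $\delta=0$, it has rank $r\ge4$. Both cases are contradictory. $\square$

We can now prove the main result.

**Theorem 3.5.** *Suppose that (H1) holds, and consider a procedure with $T$ reads and workspace $w\le n$.*

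1. *If it computes $v^TBv$, then $T\ge2mn-4m^2$.*
2. *If it computes $Hv$, then $T\ge(2m+1)n-13E$.*
3. *If (H2) holds, $m\ge2$, and it computes the solution of (1.2), then $T\ge4mn-13E$.*

*Conversely, these three tasks can be performed with workspace $O(m^2)$ and, respectively,*

$$2mn+O(m^2),\qquad(2m+1)n+O(m),\qquad4mn+O(m^2)$$

*reads. In particular, for fixed $m$ and $w=o(n)$, each lower bound differs from the corresponding upper bound by $o(n)$.*

*Proof.* If $T<N$, some nonzero $Z\in\mathcal N$ satisfies $d\alpha_i(Z)=0$ for all $i$. The derivative of the result in the direction $Z$ then vanishes for all $v\in\mathcal V$. But the derivatives of $B$ and $H$ in this direction have the form $Z\Lambda W^T+W\Lambda Z^T$, with $\Lambda$ diagonal and invertible. Such a matrix is symmetric and nonzero, so neither its quadratic form nor its action vanishes on an open set. Thus $T\ge N$ for the first two tasks. This proves part 1.

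In the other two parts we may assume that $T\le2rn$. Note also that $E\ge r^2$.

For part 2, formula (3.2) holds with $\eta=\gamma$ and $\kappa=Cu$, where $C=\operatorname{diag}(1/\beta_i-1/\sigma)$ is invertible. Put

$$p=\Big\lfloor\frac{N+n-r-T}2\Big\rfloor,\qquad t=T-N+p,$$

and suppose that $p>5E$. Since $T\ge N$ and $p\le N$, we have $0\le t\le T$. Moreover, $\dim\mathcal E_t\ge p$. Let $y$ be given by Lemma 3.3, and put $x=C^{-1}y$.

The matrices $\zeta x^T$ with $W^T\zeta=0$ form a subspace of $\mathcal N$ of dimension $n-r$. Its intersection with $\mathcal L_t$ has dimension at least $n-r-t\ge p$. For a nonzero matrix $Z=\zeta x^T$ in this intersection,

$$y^TCZ^Tv=\|y\|^2\,\zeta^Tv,$$

which does not vanish on all of $\mathcal V$. This contradicts Lemma 3.3. Hence $p\le5E$, and

$$T\ge N+n-r-10E-1\ge(r+1)n-13E.$$

For part 3, take $t=\lfloor T/2\rfloor$ and $p=N-\lceil T/2\rceil$. Both $\mathcal E_t$ and $\mathcal L_t$ have dimension at least $p$. By Lemmas 3.3 and 3.4, $p\le5E$. Therefore

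$$T\ge2N-10E-1\ge2rn-13E.$$

It remains to give the procedures. For $Hv$, use Scheme A with $b=1$. For the other two tasks, read $\sigma$ and $A^TA$, and compute $A^Tv$ in one pass over $A$. These quantities and $\|v\|^2$ determine $v^TBv$. They also determine, smoothly, the multiplier $\lambda$ and the coefficients of $d$ with respect to $v$ and the columns of $A$. A second pass over $A$ assembles $d$. $\square$

## 4. Comparison of the counts

Table 1 lists the leading terms. The multiplication count refers to $m\to\infty$ and $n/m\to\infty$. The read counts refer to Definition 3.2, with $m\ge2$ fixed, $n\to\infty$ and workspace $o(n)$.

**Table 1.** Leading terms of the costs

| Task | Measure | Usual implementation | Optimal |
|---|---|---|---|
| $Hv$ | multiplications | $4mn$ ($2mn$ with [14]) | $mn$ |
| $v^TBv$ | reads | $2mn$ | $2mn$ |
| $Hv$ | reads | $4mn$ | $(2m+1)n$ |
| Exact boundary solution of (1.2) | reads | $4mn$ | $4mn$ |

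Thus Scheme 2 of [2], together with the product $A^Tv$ that it uses, is optimal in reads, whereas Scheme 1 is not. For the memory $m=5$ used in [2], the three optimal read counts are $10n$, $11n$ and $20n$.

The factor of two between the last two rows does not come from the free access to $v$ and to the result. Theorem 2.3 attains $(2+o(1))mn$ for the quasi-Newton step as $m\to\infty$ with every transfer charged. On the other hand, Theorem 3.5 gives $(4-o(1))mn$ for the trust-region step whenever $w+m=o(n/m)$, even with those accesses free.

These are operation counts, and no numerical experiments are reported. The savings in Theorems 2.2 and 2.3 are asymptotic in $m$, and we claim no gain in running time for small memories.

## 5. Concluding remarks

The customary cost $4mn$ of the limited memory BFGS product can be lowered asymptotically by a factor of four in multiplications and by a factor of two in memory transfers, and by no more. Within the model of Definition 3.2, the two passes used for an exact trust-region step on the boundary are unavoidable. The reason is that the multiplier depends on all of the stored data, and every coefficient of the step depends on the multiplier.

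The results have definite limits. The schemes are analysed in exact arithmetic and do not reduce the number of additions. Like the schemes of [2], the lower bounds treat $v$ as an arbitrary vector, so they do not exploit relations between $v$ and the stored pairs in a particular run. The bound for (1.2) concerns its exact solution and does not cover truncated conjugate gradient steps. Some restriction on the workspace is necessary, since a procedure that can hold all of $A$ reads it only once. It remains open how the read count for (1.2) falls from $4mn$ to $2mn$ as the workspace grows to that size.
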